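\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Amplification of universal set families for\\ submodular maximization and allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family $\cF\subset 2^{[n]}$ is $\eta$-universal if it contains an $\eta$-approximate maximizer of every normalized symmetric submodular function. We show that every such family can be amplified by adaptive queries. For fixed $\eps>0$, a deterministic algorithm with $O(\eta^{-2})$ rounds and $O(\eta^{-4}|\cF|)$ value queries achieves a factor of $1/4-\eps$ for nonnegative submodular functions, and $1/2-\eps$ for symmetric ones. Its output is a Boolean combination of $O(\eta^{-2})$ members of $\cF$, and we prove that this number of members is optimal in the worst case.

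As a consequence, for every $t\geq1$ these factors are attained in $O(t)$ rounds with $O(t^3n^{1/t})$ queries. We obtain the same bounds for submodular welfare with a fixed number $k$ of identical players. The factors there are $1-(1-1/k)^k-\eps$ for monotone valuations and $1-(1-1/k)^{k-1}-\eps$ for general nonnegative ones. Up to $\eps$, the welfare factors are optimal even for randomized algorithms with polynomially many queries.
\end{abstract}

\section{Introduction}

Several basic problems on submodular functions are solved well by a random choice that ignores the input. Throughout, $V=[n]$ with $n\geq2$, and $S^c=V\setminus S$.

\begin{definition}
A function $f:2^V\to\R$ is \emph{submodular} if $f(S)+f(T)\geq f(S\cup T)+f(S\cap T)$ for all $S,T$. A \emph{connectivity function} is a submodular function $h$ with $h(\emptyset)=0$ that is symmetric, meaning $h(S)=h(S^c)$. Such a function is nonnegative, and we write $\|h\|=\max_Sh(S)$. A family $\cF\subset2^V$ is \emph{$\eta$-universal} if $\max_{S\in\cF}h(S)\geq\eta\|h\|$ for every connectivity function $h$.
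\end{definition}

A uniformly random set recovers in expectation $1/4$ of the maximum of a nonnegative submodular function, and $1/2$ in the symmetric case \cite{FMV}. Likewise, if items are to be divided among players with the same submodular valuation, a random assignment has the best factor possible with polynomially many value queries \cite{Vondrak,MSV,Feldman}.

Chekuri, Ueltzen and Vondr\'ak \cite{CUV} studied how far a fixed family can replace the random set. They obtained a factor $\Omega(1/\log n)$ with $O(\log n)$ sets and a factor $\Omega(\log\log n/\log n)$ with $n^{o(1)}$ sets. They also showed that a pairwise independent family can lose a factor of order $\sqrt{\log n}$. Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} then reached $1/4-\eps$ with $n^{O(\eps^{-2}\log(1/\eps))}$ sets. Thus the small families in these works have weak guarantees, and the family with the right guarantee is large.

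A universal family works for all submodular functions at once, including auxiliary functions that an algorithm builds from earlier answers. This suggests the following question.

\medskip
\emph{Can a weak universal family be turned into an optimal guarantee by using it repeatedly, and how many uses does this take?}

\subsection{Our results}

Our algorithms are deterministic and access $f$ through a value oracle. A \emph{round} is a batch of queries that depends only on the answers from earlier rounds. We count rounds and queries, and no other computation.

\paragraph{Amplification.}
Our main theorem assumes nothing about the structure of the family.

\begin{theorem}\label{thm:amplify}
Let $\cF$ be $\eta$-universal, where $0<\eta\leq1$, and let $\eps\in(0,1/4)$. There is a deterministic algorithm with $O(\eps^{-2}\eta^{-2})$ rounds and $O(\eps^{-3}\eta^{-4}|\cF|)$ queries which, for every submodular $f:2^V\to\R_{\geq0}$, returns a set $X$ with
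\[
f(X)\geq\left(\tfrac14-\eps\right)\max_{S\subset V}f(S).
\]
If $f$ is symmetric, the factor is $\frac12-\eps$. The set $X$ is a Boolean combination of $O(\eps^{-2}\eta^{-2})$ members of $\cF$.
\end{theorem}

The quadratic number of members cannot be reduced.

\begin{theorem}\label{thm:tight}
For arbitrarily small $\eta>0$, there are a ground set, an $\eta$-universal family $\cF$ and a nonzero connectivity function $h$ such that, for every $J\geq 1$, every Boolean combination $X$ of $J$ members of $\cF$ satisfies
\[
h(X)\leq49\,\eta\sqrt J\,\|h\|.
\]
\end{theorem}

\paragraph{Rounds versus queries.}
Amplifying a suitable small family gives the following trade-off.

\begin{theorem}\label{thm:tradeoff}
For every integer $t\geq1$ and $\eps\in(0,1/4)$, a deterministic algorithm with $O(\eps^{-2}t)$ rounds and $O(\eps^{-3}t^3n^{1/t})$ queries achieves a factor $\frac14-\eps$ for nonnegative submodular functions, and $\frac12-\eps$ for symmetric ones.
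\end{theorem}

For fixed $\eps$, this ranges from $O(n^\delta)$ queries in a constant number of rounds, for any fixed $\delta>0$, to $O(\log^3n)$ queries in $O(\log n)$ rounds. No constant above $1/4$ is possible with $o(n)$ deterministic queries (Proposition~\ref{prop:limits}). In the symmetric case, any constant above $1/2$ takes exponentially many queries \cite{FMV}.

For a single round, our method lowers the exponent of \cite{AUV} from nearly quadratic to nearly linear in $1/\eps$.

\begin{theorem}\label{thm:oneround}
For every $\eps\in(0,1/4)$, there is a family of $n^{\eps^{-1}\log_2^{O(1)}(1/\eps)}$ sets that contains a $(\frac14-\eps)$-approximate maximizer of every nonnegative submodular function.
\end{theorem}

\paragraph{Allocation.}
In the submodular welfare problem with $k$ identical players, we maximize $\sum_{j=1}^kf(S_j)$ over partitions of $V$ into $k$ possibly empty sets. Let $\OPT$ be the optimal value.

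\begin{theorem}\label{thm:welfare}
Fix $k\geq2$ and $\eps\in(0,1)$. For every integer $t\geq1$, there is a deterministic algorithm with $O_{k,\eps}(t)$ rounds and $O_{k,\eps}(t^3n^{1/t})$ queries which, for every nonnegative submodular $f$, returns a partition of value at least
\[
\left(1-(1-1/k)^{k-1}-\eps\right)\OPT .
\]
If $f$ is monotone, the value is at least $\left(1-(1-1/k)^k-\eps\right)\OPT$. The hidden constant is polynomial in $k/\eps$ for the rounds, and $2^{\mathrm{poly}(k/\eps)}$ for the queries.
\end{theorem}

Exceeding either limiting factor by a constant requires exponentially many queries, even with randomization \cite{Feldman,MSV}.

\subsection{Other related work}

The double greedy algorithm gives a factor $1/3$ deterministically and $1/2$ with randomization, using linearly many queries \cite{BFNS}. The factor $1/2$ can also be reached deterministically with quadratically many queries \cite{BF}. Randomized algorithms with few rounds are studied in \cite{CFK,GGPS}. For cut functions of graphs, Plevrakis, Ragavan and Weinberg \cite{PRW} showed that any constant below $1/2$ has deterministic query complexity $\Theta(\log n)$. For cuts it is enough to separate each pair of vertices often. By \cite{CUV}, this does not give a constant factor for general submodular functions.

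The main new tool here is the process on cyclic partitions in Section~\ref{sec:cyclic}. We combine it with several known ideas. Section~\ref{sec:local} builds on the local search analysis of \cite{FMV}. Guiding a search by an auxiliary potential is familiar from \cite{FW}. The function in Theorem~\ref{thm:tight} is the Reed--Muller example of \cite{CUV}, which we bound on a larger class of sets. Gaussian comparison was brought to universal families by \cite{AUV}, and we use a variant of it to construct our starting family. The differential inequality in Section~\ref{sec:welfare} is a robust form of the analyses of continuous greedy and random assignment \cite{Vondrak,Feldman}.

\section{Amplification of universal families}

\subsection{Reduction to connectivity functions}\label{sec:reduction}

Write $f(Z\mid C)=f(C\cup Z)-f(C)$. For submodular $f$ and disjoint sets $C,T$, define
\[
f_{C,T}(Z)=f(Z\mid C)+f(T\setminus Z\mid C)-f(T\mid C)\qquad(Z\subset T).
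\]
This is a connectivity function on $T$. Hence $S\mapsto f_{C,T}(S\cap T)$ is a connectivity function on $V$, and so is any nonnegative combination of such functions. All our auxiliary functions have this form. A query to one of them is answered by a batch of queries to $f$ in the same round.

\begin{definition}
An \emph{$(\alpha,t,q)$-algorithm}, where $t,q\geq1$, is a deterministic algorithm with at most $t$ rounds and $q$ queries which, for every connectivity function $h$ on $V$, returns $X$ with $h(X)\geq\alpha\|h\|$.
\end{definition}

An $\eta$-universal family $\cF$ gives an $(\eta,1,|\cF|)$-algorithm. As in \cite{CUV}, connectivity functions are all we need. If $f\geq0$ and $h=f_{\emptyset,V}$, then $h(X)\geq\alpha\|h\|$ with $\alpha\leq1$ implies
\[
f(X)+f(X^c)\geq\alpha\max_S\bigl(f(S)+f(S^c)\bigr).
\]
So the better of $X,X^c$ has value at least $\frac\alpha2\max f$, and at least $\alpha\max f$ if $f$ is symmetric.

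In what follows, the parts of a partition are indexed and may be empty.

\subsection{A constant factor from cyclic partitions}\label{sec:cyclic}

We place $r$ parts around a circle. In each step, we cut every part in two by a member of $\cF$, and join each piece to a piece of a neighboring part. Progress is measured by a weighted average of $h$ over arcs. Unless a union of parts is already good, cutting gains $\Omega(\eta/r)\|h\|$, while joining loses only $O(1/r^2)\|h\|$.

Fix a connectivity function $h$, an integer $r\geq2$ and a partition $\cT=(T_i)_{i\in\Z_r}$ of $V$. Let $\beta=\beta(\cT)$ be the maximum of $h$ over unions of parts. For $0\leq\ell\leq r$, put
\[
A_{i,\ell}=T_{i-\ell}\cup\dots\cup T_{i-1},\qquad
\psi(\ell)=\frac1r\sum_ih(A_{i,\ell}),\qquad
w_\ell=\frac{\ell(r-\ell)}{W},
\]
where $W=(r^3-r)/6\geq r^3/8$. Then $\psi(0)=\psi(r)=0$, $\sum_\ell w_\ell=1$ and $\max_\ell w_\ell\leq2/r$. Our potential and auxiliary connectivity function are
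\[
\Psi(\cT)=\sum_{\ell=1}^{r-1}w_\ell\psi(\ell),\qquad
H_\cT(S)=\sum_{i}\sum_{\ell=1}^{r-1}w_\ell\,h_{A_{i,\ell},T_i}(S\cap T_i).
\]
Note that $0\leq\Psi(\cT)\leq\beta$, and that a value of $H_\cT$ costs $O(r^2)$ queries.

\begin{lemma}\label{lem:certificate}
$\|H_\cT\|\geq2\|h\|-14\beta$.
\end{lemma}
\begin{proof}
Let $O$ maximize $h$. Select each index independently with probability $1/2$, and let $R$ be the union of the selected parts. Submodularity gives $h(O\cup R)+h(O\cup R^c)\geq h(O)$, so $\E h(O\cup R)\geq\|h\|/2$. The same holds for $O^c$.

Fix $1\leq\ell\leq r-1$, and write $C_i=A_{i,\ell}$ and $D_i=R\cap C_i$. By diminishing returns,
\[
h(O\cup R)\leq h(R)+\sum_{i\text{ not selected}}h(O\cap T_i\mid D_i),
\]
and similarly for $O^c$. The set $D_i$ is independent of whether $i$ is selected. Therefore
\begin{equation}\label{eq:first}
2\|h\|\leq4\beta+\sum_i\E\bigl[h(O\cap T_i\mid D_i)+h(T_i\setminus O\mid D_i)\bigr].
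\end{equation}
For $Z\subset T_i$, we have $h(T_i\setminus Z\mid D_i\cup Z)\geq h(T_i\setminus Z\mid C_i\cup Z)$. This rearranges to
\[
h(Z\mid D_i)\leq h(Z\mid C_i)+h(T_i\mid D_i)-h(T_i\mid C_i).
\]
Taking $Z=O\cap T_i$ and $Z=T_i\setminus O$, we bound the bracket in \eqref{eq:first} by
\[
h_{C_i,T_i}(O\cap T_i)+2h(T_i\mid D_i)-h(T_i\mid C_i).
\]
Define $\varphi(\ell)=\frac1r\sum_i\E h(R\cap A_{i,\ell})$ and $\chi=4\varphi-\psi$. Since $A_{i,\ell}\cup T_i=A_{i+1,\ell+1}$,
\[
\sum_i\E h(T_i\mid D_i)=2r\bigl(\varphi(\ell+1)-\varphi(\ell)\bigr),\qquad
\sum_ih(T_i\mid C_i)=r\bigl(\psi(\ell+1)-\psi(\ell)\bigr).
\]
Substituting in \eqref{eq:first} and averaging over $\ell$ with weights $w_\ell$ yields
\[
2\|h\|\leq4\beta+H_\cT(O)+r\sum_{\ell=1}^{r-1}w_\ell\bigl(\chi(\ell+1)-\chi(\ell)\bigr).
\]
For each $\theta\geq0$, the set $\{\ell:w_\ell>\theta\}$ is an interval. The increments of $\chi$ over it telescope to at most $5\beta$, because $-\beta\leq\chi\leq4\beta$. Integrating over $0\leq\theta\leq2/r$ shows that the last term is at most $10\beta$.
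\end{proof}

\begin{lemma}\label{lem:step}
Given $\cT$ and $S\subset V$, one round of $O(r^2)$ queries finds a partition $\cT'=(T_i')_{i\in\Z_r}$ with
\[
\Psi(\cT')\geq\Psi(\cT)+\frac{H_\cT(S)}{4r}-\frac{4\beta}{r^2}.
\]
Its parts are Boolean combinations of $S$ and the parts of $\cT$.
\end{lemma}
\begin{proof}
Independently for each $i$, let $(T_i^-,T_i^+)$ be a uniformly random ordering of $T_i\cap S$ and $T_i\setminus S$. Set $T_i'=T_i^+\cup T_{i+1}^-$. For $1\leq\ell\leq r-1$, the new arcs are
\[
A'_{i,\ell}=T_{i-\ell}^+\cup A_{i,\ell-1}\cup T_i^-.
\]
The indices $i-\ell$ and $i$ are distinct. Averaging first over the ordering at $i-\ell$, submodularity gives
\[
\E h(A'_{i,\ell})\geq\tfrac12\E h(A_{i,\ell-1}\cup T_i^-)+\tfrac12\E h(A_{i,\ell}\cup T_i^-).
\]
For $0\leq a\leq r-1$, we also have
\[
\E h(A_{i,a}\cup T_i^-)=\tfrac12\bigl(h(A_{i,a})+h(A_{i+1,a+1})+h_{A_{i,a},T_i}(S\cap T_i)\bigr).
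\]
We use this for $a=\ell$ and $a=\ell-1$, and drop the nonnegative last term in the second case. This gives
\[
\E\Psi(\cT')\geq\frac14\sum_{\ell=1}^{r-1}w_\ell\bigl(\psi(\ell-1)+2\psi(\ell)+\psi(\ell+1)\bigr)+\frac{H_\cT(S)}{4r}.
\]
Both $w$ and $\psi$ vanish at $0$ and $r$, and $w_{\ell-1}+2w_\ell+w_{\ell+1}=4w_\ell-2/W$. So the first term equals
\[
\Psi(\cT)-\frac1{2W}\sum_{\ell=1}^{r-1}\psi(\ell)\geq\Psi(\cT)-\frac{4\beta}{r^2}.
\]
Each arc $A'_{i,\ell}$ has at most four outcomes. We query all of them, and choose the orderings that maximize $\Psi(\cT')$.
\end{proof}

\begin{proposition}\label{prop:constant}
If $\cF$ is $\eta$-universal, there is a $(\frac1{24},O(\eta^{-2}),O(\eta^{-4}|\cF|))$-algorithm. Its output is a Boolean combination of $O(\eta^{-2})$ members of $\cF$.
\end{proposition}
\begin{proof}
Let $r=\lceil10/\eta\rceil$ and start from $\cT=(V,\emptyset,\dots,\emptyset)$. Repeat the following $r^2$ times: find $S\in\cF$ maximizing $H_\cT$, and update $\cT$ by Lemma~\ref{lem:step}. This takes $2r^2$ rounds and $O(r^4|\cF|)$ queries.

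Let $B$ be the largest value of $\beta$ among the $r^2+1$ partitions. By universality and Lemma~\ref{lem:certificate}, every step has $H_\cT(S)\geq2\eta(\|h\|-7B)$. The potential stays in $[0,B]$, so summing over the steps gives
\[
B\geq\frac{\eta r}{2}\bigl(\|h\|-7B\bigr)-4B.
\]
Since $\eta r\geq10$, it follows that $B\geq\|h\|/8$.

Deterministic double greedy \cite{BFNS} finds a $\frac13$-approximate maximizer of a nonnegative submodular function on $r$ elements with $O(r)$ queries. We run it on all our partitions in parallel, treating parts as elements. This adds $O(r)$ rounds and $O(r^3)$ queries. The best set found has value at least $B/3\geq\|h\|/24$.
\end{proof}

\subsection{From a constant factor to the optimal factor}\label{sec:local}

Local search for a connectivity function reaches $1/2$ by moving single elements across the cut \cite{FMV}. We move whole blocks instead, and use a weaker algorithm to find them.

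\begin{lemma}\label{lem:local}
Let $\mathcal A$ be an $(\alpha,t,q)$-algorithm with $0<\alpha<1$, and let $\delta\in(0,1/2)$. Let $j\geq1$ be the least integer with $(1-\alpha)^j\leq\delta$, and put $s=\lceil2^{j-1}\ln(1/\delta)\rceil$. Then there is a $(\frac12-\delta,O(jst),O(2^jsq))$-algorithm.

It calls $\mathcal A$ exactly $js$ times and returns a Boolean combination of the answers. If $\mathcal A$ has at most $N$ possible outputs, the new algorithm has at most $(4N)^{js}$.
\end{lemma}
\begin{proof}
Let $O$ maximize $h$, and write $M=\|h\|$. We start with $X=\emptyset$ and perform the following update $s$ times.

For $T$ contained in $X$ or in $X^c$, let $C(T)$ be the other of these two sets. By symmetry,
\[
h(X\triangle T)-h(X)=h(T\mid C(T)).
\]
For a partition $\cP$ refining $\cP_0=(X,X^c)$, define
\[
U(\cP)=\sum_{T\in\cP}h(T\mid C(T)),\qquad
G_\cP(S)=\sum_{T\in\cP}h_{C(T),T}(S\cap T).
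\]
Let $\cP\vee S$ be obtained by splitting every part by $S$. Then $U(\cP\vee S)=U(\cP)+G_\cP(S)$. In particular, refinement never decreases $U$. Hence
\begin{align*}
U(\cP)+G_\cP(O)&\geq U(\cP_0\vee O)\\
&=h(X\cup O)+h(X^c\cup O)+h(X\cup O^c)+h(X^c\cup O^c)-4h(X)\\
&\geq2M-4h(X)=:D.
\end{align*}
For $i=0,\dots,j-1$, run $\mathcal A$ on $G_{\cP_i}$ to obtain $S_i$, and put $\cP_{i+1}=\cP_i\vee S_i$. The inequality above shows that
\[
D-U(\cP_{i+1})\leq(1-\alpha)\bigl(D-U(\cP_i)\bigr).
\]
Since $U(\cP_0)=-2h(X)$, we have $D-U(\cP_0)\leq2M$. Therefore
\[
U(\cP_j)\geq D-2\delta M=4\Delta,\qquad\text{where }\Delta=\tfrac{1-\delta}{2}M-h(X).
\]
Replace $X$ by the best of the sets $X\triangle T$, $T\in\cP_j$. There are $2^{j+1}$ parts, so the new value of $\Delta$ is at most $(1-2^{1-j})\Delta$.

Initially $\Delta\leq M/2$, so after $s$ updates $\Delta\leq\delta M/2$. This means $h(X)\geq(\frac12-\delta)M$. A value of $G_{\cP_i}$ costs $O(2^i)$ queries, so an update takes $O(jt)$ rounds and $O(2^jq)$ queries. Given $X$, an update has at most $2^{j+1}N^j\leq(4N)^j$ outcomes.
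\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amplify}]
Apply Lemma~\ref{lem:local} to Proposition~\ref{prop:constant} with $\delta=1/10$. This raises the factor to $2/5$ and changes the costs by a constant factor. Apply the lemma again with $\alpha=2/5$ and $\delta=\eps$. Since $\ln2/\ln(5/3)<1.4$, we have $2^j=O(\eps^{-1.4})$. Thus $js=O(\eps^{-2})$ and $2^js=O(\eps^{-3})$. The reduction in Section~\ref{sec:reduction} completes the proof.
\end{proof}

For the next proof and for Section~\ref{sec:tradeoff}, we need one case of the main theorem of \cite{AUV}.

\begin{theorem}[{\cite[Theorem 1.1]{AUV}, with $\eps=1/20$}]\label{thm:AUV}
There is an absolute constant $a\geq1$ such that every ground set of size $n\geq2$ has a $\frac15$-universal family of size at most $n^a$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:oneround}]
The possible outputs of an algorithm with factor $\alpha$ form an $\alpha$-universal family. Put $\lambda=\log_2(1/\eps)>2$. Applying Lemma~\ref{lem:local} to Theorem~\ref{thm:AUV} with $\delta=1/(2\lambda)$ gives an $\alpha$-universal family of size $n^{\lambda^{O(1)}}$, where $\alpha=\frac12-\frac1{2\lambda}$.

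Now apply the lemma to this family with $\delta=\eps$. We have $(1-\alpha)^j\leq2^{-j}e^{j/\lambda}$, which is at most $\eps$ for $j=\lceil\lambda\rceil+10$. Hence $js=O(\lambda^2/\eps)$, and we obtain a $(\frac12-\eps)$-universal family of size $n^{\lambda^{O(1)}/\eps}$. It remains to add complements.
\end{proof}

\subsection{A matching lower bound on the number of members}

Let $d=2m+1$ and $V=\F_2^d$. Consider the polynomials over $\F_2$ of degree at most $m$, and let $\rho(S)$ be the dimension of the space of their restrictions to $S$. It is shown in \cite{CUV} that $h=\rho_{\emptyset,V}$ is a connectivity function with $\|h\|=2^{d-1}$.

\begin{lemma}\label{lem:RM}
If membership in $X$ is determined by $J<d$ linear forms, then
\[
h(X)\leq\sqrt{J/(d-J)}\,\|h\|.
\]
\end{lemma}
\begin{proof}
The function $h$ is invariant under invertible linear maps, so we may assume $X=Y\times\F_2^{d-J}$. Let $P_i$ be the space of functions of degree at most $i$ on $\F_2^J$, with $P_i=0$ for $i<0$. Let $h_i$ be the connectivity function defined from $P_i$ in the same way. The restriction of $P_i$ to a set has dimension at most $\dim P_i$, and at most the size of the set. Hence
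\[
h_i(Y)\leq\min\{\dim P_i,\,2^J-\dim P_i\}=2^J\min\{\Pr[B\leq i],\Pr[B>i]\},
\]
where $B$ is binomial with parameters $J$ and $1/2$. The sum of the last minimum over $i\in\Z$ is at most $\E|B-J/2|\leq\sqrt J/2$.

The polynomials of degree at most $m$ on $V$ form the direct sum of the spaces $\mu\cdot P_{m-\deg\mu}$, over multilinear monomials $\mu$ in the last $d-J$ variables. These monomials are linearly independent as functions, so the sum remains direct after restriction to $X$ or $X^c$. There are at most $2^{d-J}/\sqrt{d-J}$ monomials of each degree. Therefore
\[
h(X)=\sum_\mu h_{m-\deg\mu}(Y)\leq\frac{2^{d-J}}{\sqrt{d-J}}\cdot2^J\frac{\sqrt J}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\cF$ consist of the kernels of the linear forms on $\F_2^d$. In Section~\ref{sec:start} we show that $\cF$ is $\eta$-universal for $\eta=1/(34\sqrt d)$. A Boolean combination $X$ of $J$ members satisfies $h(X)\leq\sqrt{2J/d}\,\|h\|$. This follows from Lemma~\ref{lem:RM} if $J\leq d/2$, and is trivial otherwise. Finally, $34\sqrt2<49$.
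\end{proof}

\section{A trade-off between rounds and queries}\label{sec:tradeoff}

We use the following known facts.

\paragraph{The Lov\'asz extension.}
For a connectivity function $h$, let $L(x)=\int_\R h(\{v:x_v>\theta\})\,d\theta$. Then $L$ is a seminorm on $\R^V$ with $L(1_S)=h(S)$; see \cite{Lovasz}. For any ordering $v_1,\dots,v_n$, the \emph{greedy vector} $y_{v_i}=h(\{v_i\}\mid\{v_1,\dots,v_{i-1}\})$ satisfies $y(S)\leq h(S)$ for all $S$, with equality on prefixes.

\paragraph{Gaussian comparison.}
The next statement is a Sudakov--Fernique form of the supermodular comparison of Gaussian vectors \cite{Muller}. We include its proof in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $G,G'$ be centered Gaussian vectors in $\R^V$ with $\E(G_u-G_v)^2\geq\E(G'_u-G'_v)^2$ for all $u,v$. Then $\E L(G)\geq\E L(G')$.
\end{lemma}

\subsection{The starting family}\label{sec:start}

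Identify $V$ with a subset of $\F_2^d$, where $d=\lceil\log_2n\rceil$, and choose $m=8d$ random linear forms. By Hoeffding's inequality, the probability that fewer than $m/4$ of them are nonzero at a given nonzero vector is at most $e^{-m/8}=e^{-d}$. A union bound gives kernels $S_1,\dots,S_m$ such that every pair of elements is separated by at least $m/4$ of them.

\begin{lemma}\label{lem:blocks}
Divide $S_1,\dots,S_m$ into $K$ nonempty blocks. The sets that are Boolean combinations of the members of a single block form a $\frac1{12\sqrt K}$-universal family.
\end{lemma}
\begin{proof}
Let $O$ maximize $h$, put $M=\|h\|$, and let $\beta$ be the maximum of $h$ on the family. Let $y$ be the greedy vector of an ordering that lists $O$ first. Then $y(O)=M$ and $y(V)=0$. The positive entries of $y$ sum to at most $M$, so $\|y\|_1\leq2M$. Define
\[
\tilde h(S)=\min_{Z\subset V}\Bigl(h(Z)+\sum_{v\in S\triangle Z}|y_v|\Bigr).
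\]
The expression being minimized is jointly submodular in $(S,Z)$, so $\tilde h$ is submodular. It is also symmetric and vanishes at $\emptyset$. Moreover, $y(S)\leq\tilde h(S)\leq h(S)$ and $\tilde h(\{v\})\leq|y_v|$. Its Lov\'asz extension $L$ therefore satisfies
\[
L(1_O)=M,\qquad L(x)\leq\sum_v|y_v||x_v|.
\]
Let $g,g_1,\dots,g_m$ be independent standard Gaussians, and put $G=\sum_ig_i(1_{S_i}-1_{S_i^c})$. Then $\E(G_u-G_v)^2\geq m$ for $u\neq v$. Lemma~\ref{lem:gauss} with $G'=\sqrt m\,g1_O$ gives
\[
\E L(G)\geq\sqrt{2m/\pi}\,M.
\]
Write $G=\sum_jG^{(j)}$ according to the blocks, whose sizes are $b_1,\dots,b_K$. Let $Y^{(j)}$ be obtained by clipping each coordinate of $G^{(j)}$ to $[-3\sqrt{b_j},3\sqrt{b_j}]$. Its level sets belong to our family, so
\[
\sum_jL(Y^{(j)})\leq6\beta\sum_j\sqrt{b_j}\leq6\beta\sqrt{Km}.
\]
The remainders $Z^{(j)}=G^{(j)}-Y^{(j)}$ are independent and centered. Since $(|g|-3)_+\leq g^2/12$, each coordinate of $Z^{(j)}$ has variance at most $b_j/48$. Hence $\E L(\sum_jZ^{(j)})\leq2M\sqrt{m/48}$. By the triangle inequality,
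\[
6\beta\sqrt K\geq\bigl(\sqrt{2/\pi}-1/\sqrt{12}\bigr)M\geq M/2.\qedhere
\]
\end{proof}

With blocks of size one, the lemma shows that $S_1,\dots,S_m$ are themselves universal with factor $1/(12\sqrt{8d})\geq1/(34\sqrt d)$. This is the fact used in Theorem~\ref{thm:tight}.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $a$ be the constant in Theorem~\ref{thm:AUV}, and put $b=\max\{1,\lfloor\log_2n/(at)\rfloor\}$. Use $K=\lceil m/b\rceil=O(t)$ blocks of size at most $b$.

A block of size $b_j$ defines a map $\pi:V\to\{0,1\}^{b_j}$, and $U\mapsto h(\pi^{-1}(U))$ is a connectivity function. For each block, take the preimages of the family that Theorem~\ref{thm:AUV} provides on $\{0,1\}^{b_j}$. By Lemma~\ref{lem:blocks}, these sets together form a $\frac1{60\sqrt K}$-universal family. Its size is at most $K2^{ab}=O(tn^{1/t})$. Now apply Theorem~\ref{thm:amplify}.
\end{proof}

\subsection{Limits of algorithms with few queries}

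The following bounds adapt the adversary arguments of \cite{PRW}. We give the short proofs for completeness.

\begin{proposition}\label{prop:limits}
Suppose a deterministic algorithm with $q<n-2$ queries has factor $\alpha>0$ for all nonnegative submodular functions. Then $q\geq\log_2n-1$ and $\alpha\leq\frac14(1-\frac{q+2}n)^{-2}$.
\end{proposition}
\begin{proof}
Answer every query by $0$. If $2^{q+1}<n$, some two elements are separated by neither a query nor the output. The algorithm then fails on the cut function of an edge between them.

Next, answer every query $S$ by $|S|(n-|S|)$. Consider the vectors $w\in[-1,1]^V$ that sum to zero on $V$, on the output and on every query. A vertex $w$ of this polytope has at least $n-q-2$ entries in $\{-1,1\}$. The directed cut function
\[
f(S)=\sum_{u\in S,\,v\notin S}(1+w_u)(1-w_v)=\bigl(|S|+w(S)\bigr)\bigl(n-|S|+w(S)\bigr)
\]
agrees with all answers, and is at most $n^2/4$ on the output. For $P=\{v:w_v>0\}$, both factors are at least $2w(P)=\|w\|_1\geq n-q-2$.
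\end{proof}

\section{Allocation among identical players}\label{sec:welfare}

We group the items into a bounded number of parts, so that assigning whole parts at random keeps the guarantee of random assignment. Let $f$ be nonnegative and submodular, and let $M=\max f$.

For a partition $\cQ$, let $R_p$ be the union of parts selected independently with probability $p$. Define
\[
\psi_\cQ(p)=\E f(R_p),\qquad
D_\cQ(S)=\sum_{T\in\cQ}\int_0^1p(1-p)\,\E f_{R_p\setminus T,\,T}(S\cap T)\,dp.
\]
Then $D_\cQ$ is a connectivity function. If $\cQ$ has $r$ parts, a value of $D_\cQ$ can be computed exactly with $O(r2^r)$ queries.

\subsection{Grouping the items}

\begin{lemma}\label{lem:group}
Given an $(\alpha,t,q)$-algorithm and $r\geq2$, we can compute in $O(r^2t)$ rounds and $2^{O(r)}q$ queries a list of $r^2$ partitions into $r$ parts, one of which satisfies $\|D_\cQ\|\leq3M/(\alpha r)$.
\end{lemma}
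\begin{proof}
We use the potential $\Phi(\cQ)=\int_0^1\psi_\cQ(p)\,dp\in[0,M]$. Splitting a part $T$ into $Z$ and $T\setminus Z$ increases $\psi_\cQ(p)$ by exactly
\begin{equation}\label{eq:split}
p(1-p)\,\E f_{R_p\setminus T,\,T}(Z).
\end{equation}
Start from any partition into $r$ parts. In each step, run the algorithm on $D_\cQ$ to obtain $S$, and split by $S$ the part with the largest term in $D_\cQ(S)$. The potential increases by at least $\alpha\|D_\cQ\|/r$.

Then merge the pair of parts whose merger decreases $\Phi$ the least. To bound this loss, let $F$ be the multilinear extension of $f$ on the current $r+1$ parts, and let $\psi(p)=F(p,\dots,p)$. By \eqref{eq:split}, merging $T$ and $T'$ decreases $\psi(p)$ by $-p(1-p)\partial_T\partial_{T'}F(p,\dots,p)$. The losses of all unordered pairs therefore sum to
\[
-\frac12\int_0^1p(1-p)\psi''(p)\,dp=\int_0^1\psi(p)\,dp-\frac{\psi(0)+\psi(1)}2\leq M.
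\]
So the best merger loses at most $M/\binom{r+1}2\leq2M/r^2$.

Perform $r^2$ steps, and list the partition at the start of each. Summing the changes of $\Phi$ gives $M\geq\alpha r\min_\cQ\|D_\cQ\|-2M$.
\end{proof}

\subsection{Assigning the groups}

Let $\gamma=1-(1-1/k)^k$ if $f$ is monotone, and $\gamma=1-(1-1/k)^{k-1}$ otherwise.

\begin{lemma}\label{lem:assign}
For every partition $\cQ$ and every $0<\delta<1/k$,
\[
k\,\psi_\cQ(1/k)\geq(\gamma-2k\delta)\OPT-\frac{2k^2}\delta\|D_\cQ\|.
\]
\end{lemma}
\begin{proof}
Let $O_1,\dots,O_k$ be an optimal allocation, and write $\psi=\psi_\cQ$. Consider disjoint sets $C,T$, and put $Z_j=O_j\cap T$. Then
\[
f(Z_j\mid C)=f_{C,T}(Z_j)+f\bigl(Z_j\mid C\cup(T\setminus Z_j)\bigr).
\]
By diminishing returns, the last terms sum over $j$ to at most $f(T\mid C)$. Define
\[
e(p)=\sum_{T\in\cQ}\sum_{j}\E f_{R_p\setminus T,\,T}(O_j\cap T)\geq0.
\]
Since $\psi'(p)=\sum_T\E f(T\mid R_p\setminus T)$, we obtain
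\begin{align*}
\sum_j\E f(O_j\cup R_p)&\leq k\psi(p)+(1-p)\sum_T\sum_j\E f(O_j\cap T\mid R_p\setminus T)\\
&\leq k\psi(p)+(1-p)\bigl(\psi'(p)+e(p)\bigr).
\end{align*}
Put $c=0$ if $f$ is monotone and $c=1$ otherwise. The left side is at least $(1-p)^c\OPT$. For $c=1$, this holds because $p\mapsto\E f(O_j\cup R_p)$ is concave and nonnegative. Consequently,
\[
\frac d{dp}\bigl[(1-p)^{-k}\psi(p)\bigr]\geq(1-p)^{c-k-1}\OPT-(1-p)^{-k}e(p).
\]
We integrate over $[\delta,1/k]$, multiply by $k(1-1/k)^k$, and use $\psi(\delta)\geq0$:
\[
k\psi(1/k)\geq\OPT\cdot k(1-1/k)^k\int_\delta^{1/k}(1-p)^{c-k-1}\,dp-k\int_\delta^{1/k}e(p)\,dp.
\]
If the first integral started at $0$, the coefficient of $\OPT$ would be exactly $\gamma$. The interval $[0,\delta]$ accounts for at most $k\delta/(1-1/k)\leq2k\delta$ of this. Finally, $\int_0^1p(1-p)e(p)\,dp=\sum_jD_\cQ(O_j)\leq k\|D_\cQ\|$, and $p(1-p)\geq\delta/2$ on $[\delta,1/k]$.
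\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
Theorem~\ref{thm:tradeoff} provides a $(\frac13,O(t),O(t^3n^{1/t}))$-algorithm. Apply Lemma~\ref{lem:group} to it with $r=\lceil144k^3/\eps^2\rceil$. For every partition on the list, query all unions of parts. Return the best allocation of whole parts over the entire list.

Since $f\geq0$ and $k\geq2$, we have $M\leq\OPT$. So some listed partition has $\|D_\cQ\|\leq9\,\OPT/r$. Assigning its parts independently to uniformly random players has expected value $k\psi_\cQ(1/k)$. By Lemma~\ref{lem:assign} with $\delta=\eps/(4k)$, this is at least $(\gamma-\eps)\OPT$.
\end{proof}

\section{Conclusions}

In the worst case, $\Theta(\eta^{-2})$ members of an $\eta$-universal family are necessary and sufficient to generate a constant-factor solution. Our lower bound concerns only this number of members. We do not prove that the trade-off in Theorem~\ref{thm:tradeoff} is optimal among all algorithms. In particular, we leave open whether a universal family with a fixed constant factor must have size $n^{\Omega(1)}$, and where the deterministic query complexity lies between $\log n$ and $\log^3n$. It would also be interesting to make the number of queries in Theorem~\ref{thm:welfare} polynomial in $k$.

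\begin{thebibliography}{99}

\bibitem{AUV} M. Adamczyk, R. Ueltzen and J. Vondr\'ak, \emph{Optimal universal sets for submodular functions}, arXiv:2611.23637, 2026.

\bibitem{BF} N. Buchbinder and M. Feldman, \emph{Deterministic algorithms for submodular maximization problems}, ACM Trans. Algorithms 14 (2018), no.~3.

\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, \emph{A tight linear time $(1/2)$-approximation for unconstrained submodular maximization}, SIAM J. Comput. 44 (2015), 1384--1402.

\bibitem{CUV} C. Chekuri, R. Ueltzen and J. Vondr\'ak, \emph{Universal set families for maximization of nonnegative submodular and XOS functions}, arXiv:2609.19528, 2026.

\bibitem{CFK} L. Chen, M. Feldman and A. Karbasi, \emph{Unconstrained submodular maximization with constant adaptive complexity}, STOC 2019, 102--113.

\bibitem{FMV} U. Feige, V. Mirrokni and J. Vondr\'ak, \emph{Maximizing non-monotone submodular functions}, SIAM J. Comput. 40 (2011), 1133--1153.

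\bibitem{Feldman} M. Feldman, \emph{Maximizing symmetric submodular functions}, ACM Trans. Algorithms 13 (2017), no.~3; arXiv:1409.5900.

\bibitem{FW} Y. Filmus and J. Ward, \emph{Monotone submodular maximization over a matroid via non-oblivious local search}, SIAM J. Comput. 43 (2014), 514--542.

\bibitem{GGPS} A. Graur, A. Gupta, M. R. Pittu and O. Svensson, \emph{Non-adaptive submodular function maximization}, arXiv:2612.43047, 2026.

\bibitem{Lovasz} L. Lov\'asz, \emph{Submodular functions and convexity}, in Mathematical Programming: The State of the Art, Springer, 1983, 235--257.

\bibitem{MSV} V. Mirrokni, M. Schapira and J. Vondr\'ak, \emph{Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions}, EC 2008, 70--77.

\bibitem{Muller} A. M\"uller, \emph{Stochastic ordering of multivariate normal distributions}, Ann. Inst. Statist. Math. 53 (2001), 567--575.

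\bibitem{PRW} O. Plevrakis, S. Ragavan and S. M. Weinberg, \emph{On the cut-query complexity of approximating max-cut}, arXiv:2211.04506, 2022.

\bibitem{Vondrak} J. Vondr\'ak, \emph{Optimal approximation for the submodular welfare problem in the value oracle model}, STOC 2008, 67--74.

\end{thebibliography}

\appendix

\section{Gaussian comparison for the Lov\'asz extension}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Applying submodularity to level sets gives $L(x\vee y)+L(x\wedge y)\leq L(x)+L(y)$. Also, $L$ is unchanged when a constant is added to all coordinates. Both properties pass to $L_\sigma(x)=\E L(x+\sigma N)$, where $\sigma>0$ and $N$ is a standard Gaussian vector. As $L$ is Lipschitz, $L_\sigma$ is smooth with bounded first and second derivatives. Thus $\partial_{uv}L_\sigma\leq0$ for $u\neq v$, and every row of its Hessian sums to zero.

Take $G,G'$ independent, with covariance matrices $\Sigma,\Sigma'$, and set $Z_s=\sqrt s\,G+\sqrt{1-s}\,G'$. For $0<s<1$, Gaussian integration by parts and the zero row sums give
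\begin{align*}
\frac d{ds}\E L_\sigma(Z_s)&=\frac12\sum_{u,v}(\Sigma_{uv}-\Sigma'_{uv})\,\E\,\partial_{uv}L_\sigma(Z_s)\\
&=-\frac12\sum_{u<v}\bigl(\E(G_u-G_v)^2-\E(G'_u-G'_v)^2\bigr)\,\E\,\partial_{uv}L_\sigma(Z_s)\geq0.
\end{align*}
Hence $\E L_\sigma(G)\geq\E L_\sigma(G')$. Letting $\sigma\to0$ proves the lemma.
\end{proof}

\end{document}
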